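\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{asmp}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}

\title{Generic Control Systems Have Degree of Nonholonomy of Order $(\log N)^{1+1/d}$ at Every Ensemble of $N$ Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A control-linear system with $r\ge2$ controls on a $d$-dimensional manifold acts on the ensembles of $N$ points, which model training sets. We ask how long the Lie brackets must be in order to move the points independently. In the examples of Agrachev and Sarychev with $d\ge2$, some ensembles need a length linear in $N$. We prove that every smooth system needs length at least $(\kappa-o(1))(\log N)^{1+1/d}$, with an explicit $\kappa=\kappa(r,d)$. For a generic system whose vector fields span the tangent spaces, length $(\kappa+o(1))(\log N)^{1+1/d}$ suffices at all ensembles at once. For a generic system without the spanning condition the order is the same, and we find the asymptotics at each ensemble in terms of the nonholonomic weights at its points.
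\end{abstract}

\end{frontmatter}

\section{Introduction and problem setting}

A residual neural network with a continuum of layers can be modelled by a control-linear system
\begin{equation}\label{eq_sys}
\dot x=\sum_{j=1}^r f_j(x)u_j(t),\qquad x\in\M,\quad r\ge2,
\end{equation}
where $f_1,\dots,f_r$ are $C^\infty$ vector fields on a manifold $\M$ of dimension $d\ge1$. A training set is an {\it ensemble} $\gamma=(x^1,\dots,x^N)$ of pairwise distinct points, all driven by the same control. By the Rashevsky--Chow theorem the points can be moved independently near $\gamma$ if the iterated Lie brackets of the $f_j$, evaluated simultaneously at $x^1,\dots,x^N$, span the tangent space of the manifold of ensembles.

Agrachev and Sarychev \cite{AS22} gave a criterion for this to hold for all $N$, and exhibited such systems on Euclidean spaces, on tori and on the $2$-sphere. They noted that the controls become more complex as $N$ grows, and for this reason added the energy $\int_0^T|u|^2dt$ to the loss functional. The basic local measure of this complexity is the {\it degree of nonholonomy} $s(\gamma)$, the least length of brackets which suffices at $\gamma$. Indeed, a small displacement of size $\delta$ in the worst direction costs energy of order $\delta^{2/s(\gamma)}$.

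The upper bounds known to us which hold at all ensembles are linear in $N$. The proof of genericity of ensemble controllability in \cite{AS20} uses brackets of length up to $2dN+1$. For the examples of \cite{AS22} with $d\ge2$, linear growth cannot be avoided (Proposition \ref{prop_ex}). Other constructions use five vector fields on $\R^d$ \cite{CLT}, or two on spheres and compact homogeneous spaces \cite{JC1,JC2,DeT}. They reduce the number of controls, which is a different question. In the opposite direction, counting the brackets in a free Lie algebra gives only $s(\gamma)\ge(1-o(1))\log_rN$.

We show that the optimal order is $(\log N)^{1+1/d}$, and we compute the constant.

The exponent has an algebraic origin. Vector fields in a fixed dimension satisfy Lie identities, so the Lie algebra which they generate grows subexponentially. Kirillov and Kontsevich \cite{KK} discovered this for two generic fields on the line, where the growth is governed by the partition function \cite{KKM,Mol87}. For $r\ge d+1$ generic fields the growth is $\exp(n^{d/(d+1)+o(1)})$; see \cite{Mol86} and \cite[Theorem 2.5]{Pet}. These are the closest earlier results, and the exponent in our lower bound is due to them.

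The growth of the Lie algebra is not our subject, and it does not yield the upper bound. It tells how many brackets are independent at well chosen points, whereas a training set is given to us and may be as degenerate as possible. The difference is real: for a generic pair of fields on the sphere, the worst ensembles need brackets $\sqrt2$ times longer than the best ones. Our main task is to treat {\it all} ensembles. We combine an identity of Razmyslov \cite{Raz} with an estimate of the codimension of the point sets at which polynomial interpolation fails (Lemma \ref{lem_codim}).

We state a lower bound for all systems (Theorem \ref{thm_low}) and an asymptotic formula for generic systems (Theorem \ref{thm_gen}, Corollary \ref{cor_span}), and prove them in Sections \ref{sec_low}--\ref{sec_all}. In Section \ref{sec_ex} we show that arbitrarily small perturbations of the examples of \cite{AS22} attain the lower bound. The results are asymptotic in $N$, and the optimal systems are generic or random rather than explicit.

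\section{Degree of nonholonomy of finite ensembles}

Denote by $\LL_n$ the real linear span of the brackets $[f_{j_1},[f_{j_2},\dots,f_{j_l}]]$ of length $l\le n$. Then $[\LL_k,\LL_n]\subset\LL_{k+n}$.

\begin{defn}[degree of nonholonomy]
For an ensemble $\gamma=(x^1,\dots,x^N)$, let $s(\gamma)$ be the least $n$ for which the evaluation map
\[
\LL_n\to T_{x^1}\M\oplus\dots\oplus T_{x^N}\M
\]
is surjective. We put $s(\gamma)=\infty$ if there is no such $n$.
\end{defn}

\begin{defn}[weights]
Let the system be bracket generating at $x\in\M$. Its weights $w(x)=(w_1\le\dots\le w_d)$ are defined by $\#\{k\mid w_k\le n\}=\dim\LL_n(x)$ for all $n$.
\end{defn}

Put $\Pi(w)=w_1\cdots w_d$, and let $N_w(\gamma)$ be the number of points of $\gamma$ with weights $w$. We define
\begin{gather*}
\Lambda(\gamma)=\max_{w:\ N_w(\gamma)\ge1}\ \Pi(w)^{1/d}\,\big(\log N_w(\gamma)\big)^{1+1/d},\\
\kappa=\kappa(r,d)=\Big(\frac d{d+1}\Big)^{1+1/d}\big((r-1)\,d^2\,\zeta(d+1)\big)^{-1/d},
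\end{gather*}
where $\zeta$ is the Riemann zeta function. For example, $\kappa(2,1)=3/(2\pi^2)$.

\begin{thm}[lower bound for all systems]\label{thm_low}
For each $\eps>0$ there exists $N_0(r,d,\eps)$ such that, for every system \eqref{eq_sys} and every ensemble $\gamma$ of $N\ge N_0$ points,
\[
s(\gamma)\ge(1-\eps)\,\kappa\,(\log N)^{1+1/d}.
\]
\end{thm}

Genericity will refer to any space $\mathcal F$ of the following kind.

\begin{asmp}[ample space of systems]\label{asmp}
$\mathcal F$ is a Fr\'echet space of $r$-ples $f=(f_1,\dots,f_r)$ of smooth vector fields. Convergence in $\mathcal F$ implies $C^\infty$ convergence on compact sets. The jets of $f\in\mathcal F$ of any finite order can be prescribed arbitrarily at any finite set of points.
\end{asmp}

One can take all smooth $r$-ples, or those bounded together with all derivatives as in \cite{AS22}, or the $r$-ples of entire vector fields on $\R^d$.

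\begin{thm}[generic systems]\label{thm_gen}
Under Assumption \ref{asmp} there is a residual set $\mathcal G\subset\mathcal F$ such that for $f\in\mathcal G$:

i) $s(\gamma)<\infty$ for every finite ensemble, and the weights at all points are bounded by a constant $\ell=\ell(r,d)$;

ii) for each $\eps>0$ there exists $N_0(r,d,\eps)$ such that every ensemble $\gamma$ of $N\ge N_0$ points satisfies
\[
(1-\eps)\,\kappa\,\Lambda(\gamma)\le s(\gamma)\le(1+\eps)\,\kappa\,\Lambda(\gamma).
\]
\end{thm}

By i), for $N\ge\ell^d$,
\begin{equation}\label{eq_Lambda}
\big(\log(N/\ell^d)\big)^{1+1/d}\le\Lambda(\gamma)\le\ell\,(\log N)^{1+1/d}.
\end{equation}
Thus two controls already give the optimal order. Where the fields span the tangent space all weights equal $1$, and we obtain the following.

\begin{cor}\label{cor_span}
If $f\in\mathcal G$ and $f_1,\dots,f_r$ span $T_x\M$ at each $x$, then
\begin{equation}\label{eq_main}
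s(\gamma)=(\kappa+o(1))(\log N)^{1+1/d}
\end{equation}
uniformly over all ensembles of $N$ points, as $N\to\infty$.
\end{cor}

Bounded $r$-ples on $\R^d$ which are close to $(\partial_1,\dots,\partial_d,0,\dots,0)$ span everywhere. Hence the constant in Theorem \ref{thm_low} is optimal for $r\ge d$. For $r\ge2d$ the spanning condition is itself generic, by Lemma \ref{lem_trans} below, since the $d\times r$ matrices of rank less than $d$ have codimension $r-d+1>d$.

\begin{rem}
Let $s(\gamma)<\infty$, and let $\mathcal E(\gamma,\gamma')$ be the infimum of $\int_0^T|u|^2dt$ over the controls which steer $\gamma$ to $\gamma'$. The ball-box theorem \cite{Bel,Jean} gives
\[
\sup_{\operatorname{dist}(\gamma,\gamma')\le\delta}\mathcal E(\gamma,\gamma')\asymp\delta^{2/s(\gamma)},\qquad\delta\to0,
\]
where the distance is Riemannian and the constants depend on $f$, $\gamma$ and $T$. So the theorems determine, asymptotically in $N$, the best H\"older exponent for the energy of small corrections.
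\end{rem}

\section{Lower bound via counting of monomials}\label{sec_low}

We need a case of the classical asymptotics of weighted partitions \cite{Koh}. A short proof is in the Appendix.

\begin{lem}\label{lem_count}
Consider variables with positive integer weights. Suppose that the number of variables of weight at most $t$ is $(1+o(1))(r-1)d\,t^d/(d!\,\Pi)$ as $t\to\infty$, for some $\Pi>0$. Then the number $h(n)$ of monomials of weight at most $n$ satisfies
\begin{equation}\label{eq_count}
\log h(n)=(1+o(1))\Big(\frac n{\kappa\,\Pi^{1/d}}\Big)^{d/(d+1)}.
\end{equation}
\end{lem}

Formula \eqref{eq_count} is unaffected if $h(n)$ is multiplied by a constant or by a fixed power of $n+1$. We shall also use that the number of $\alpha\in\mathbb Z_{\ge0}^d$ with $w\cdot\alpha\le t$ is $(1+o(1))t^d/(d!\,\Pi(w))$.

Let $w=(w_1\le\dots\le w_d)$ be positive integers, and let $\xi$ be local coordinates centred at $x$. Give the monomial field $\xi^\alpha\partial_k$ the degree $w\cdot\alpha-w_k$. Degrees add under the Lie bracket. Call the coordinates {\it $w$-adapted} if the Taylor series of each $f_j$ contains only monomial fields of degree at least $-1$. Equivalently, each $f_j$ maps $F^m$ into $F^{m-1}$, where $F^m$ is the space of formal series of weighted order at least $m$.

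All coordinates are $(1,\dots,1)$-adapted. At any point $x$ where the system is bracket generating there exist $w(x)$-adapted coordinates, namely the privileged coordinates \cite[Section 4]{Bel}, \cite[Chapter 2]{Jean}.

\begin{prop}\label{prop_rank}
For each $w$ there is a function $H_w(n)$, which depends only on $r,d,w$ and obeys \eqref{eq_count} with $\Pi=\Pi(w)$, with the following property. If each point of a finite set $S$ admits $w$-adapted coordinates, then the image of $\LL_n$ in $\bigoplus_{x\in S}T_x\M$ has dimension at most $H_w(n)$.
\end{prop}

\begin{proof}
Where all $f_j$ vanish, all brackets vanish. Split the other points into $r$ groups, so that $f_j\ne0$ on the $j$-th group. It suffices to treat the first group.

At each of its points we first straighten $f_1$. We have $(f_1\xi_k)(0)\ne0$ for some $k$. This forces $w_k=1$, and we may take $k=1$. Put $\Phi(\eta)=e^{\eta_1f_1}(0,\eta_2,\dots,\eta_d)$. The Taylor series
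\[
\xi_k\circ\Phi\sim\sum_{l\ge0}\frac{\eta_1^l}{l!}\,(f_1^l\xi_k)(0,\eta_2,\dots,\eta_d)
\]
has weighted order at least $w_k$. Therefore the automorphism $\Phi^*$ maps $F^m$ into itself. It maps $F^m$ onto itself, because $F^m$ has finite codimension. Thus the coordinates $\eta$ are $w$-adapted, and $f_1=\partial_1$ in them.

For $j\ge2$ write $f_j\sim\sum c_{j,k,\alpha}\eta^\alpha\partial_k$, and give the coefficient $c_{j,k,\alpha}$ the weight $w\cdot\alpha-w_k+1\ge0$. The $k$-th component at the origin of a bracket of length $l\le n$ is a polynomial in these coefficients. It is the same polynomial at all points of the group.

Each monomial of this polynomial comes from a choice of a monomial field in each of the $l$ slots of the bracket, with degrees summing to $-w_k$. The slots occupied by $f_1$ have degree $-1$. Hence the monomial has at most $l$ factors and has weight $l-w_k\le n$.

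There is a finite number $c$ of variables of weight zero, and the other variables satisfy the hypothesis of Lemma \ref{lem_count} with $\Pi=\Pi(w)$. So all our polynomials lie in a space of dimension at most $(n+1)^ch(n)$. Summing over the components and the groups, we can take $H_w(n)=rd\,(n+1)^ch(n)$.
\end{proof}

If $s(\gamma)=n<\infty$, the proposition gives
\begin{equation}\label{eq_low}
N\le H_{(1,\dots,1)}(n),\qquad N_w(\gamma)\le H_w(n)\ \text{ for all }w .
\end{equation}
The first inequality and \eqref{eq_count} prove Theorem \ref{thm_low}.

\section{Multiplication by functions in the Lie algebra of the system}\label{sec_mult}

The upper bound rests on the fact that brackets can imitate multiplication by a function. The following lemma is, in substance, due to Razmyslov \cite[Chapter 6]{Raz}. The Appendix contains a proof by his method.

\begin{lem}\label{lem_raz}
For each $d$ there is a multilinear noncommutative polynomial $\Psi$, in some number $a$ of letters, such that for all vector fields on a $d$-dimensional manifold
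\[
\Psi(\ad Z_1,\dots,\ad Z_a)\,Y=\varphi(Z_1,\dots,Z_a)\,Y .
\]
Here $\varphi$ is a scalar multilinear differential operator, which is not identically zero.
\end{lem}

The operator $\varphi$ has order at most $a$ and is given by the same polynomial in the jets in every chart.

Fix a countable atlas of $\M$. Let $J^K$ be the vector space of $K$-jets at the origin of $r$-ples of vector fields on $\R^d$. We use the standard dimension theory of semialgebraic sets \cite{BCR}. Projections do not increase dimension, and the dimension of a set is at most that of its projection plus the maximal dimension of a fibre. As in \cite{AS20}, genericity comes from multijet transversality. The version we need is proved in the Appendix.

\begin{lem}\label{lem_trans}
Let $\mathcal B\subset(J^K)^m$ be semialgebraic, of codimension greater than $dm$. For $f$ in a residual subset of $\mathcal F$, the jets of $f$ at $m$ distinct points, written in any charts of the atlas, never form an element of $\mathcal B$.
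\end{lem}

\begin{lem}\label{lem_reg}
There exists $\ell=\ell(r,d)$ such that, for $f$ in a residual subset of $\mathcal F$, at every $x\in\M$ one can find:

i) an index $j_0$ with $f_{j_0}(x)\ne0$;

ii) brackets $X_1,\dots,X_d$ of lengths $w_1(x),\dots,w_d(x)\le\ell$, which are linearly independent at $x$;

iii) functions $g_1,\dots,g_d$ with independent differentials at $x$, each of which is the value of $\varphi$ on brackets of length at most $\ell$.
\end{lem}

\begin{proof}
Let $D$ be the dimension of the space of $(a+1)$-jets of vector fields at a point, and put $\ell=(D+d)(a+2)$. We claim that generically the $(a+1)$-jets of $\LL_\ell$ fill this space at every point. By Lemma \ref{lem_trans} it suffices to show that the jets of $f$ for which this fails have codimension greater than $d$.

The condition $f_1(x)=\dots=f_r(x)=0$ has codimension $rd>d$. Otherwise let, say, $f_1(x)\ne0$. Fix the jet of $f_1$ and take coordinates in which $f_1=\partial_1$. The $(a+1)$-jets of
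\[
(\ad f_1)^{l(a+2)}f_2=\partial_1^{\,l(a+2)}f_2,\qquad l=0,\dots,D+d-1,
\]
consist of pairwise distinct derivatives of the components of $f_2$. Thus they form a $D\times(D+d)$ matrix which depends linearly and surjectively on the jet of $f_2$. Matrices of rank less than $D$ have codimension $d+1$. This proves the claim, and with it i) and ii).

Now let the $Z_i$ range over all vector fields. The covectors $d\varphi(Z_1,\dots,Z_a)(x)$ span a subspace of $T_x^*\M$ which is invariant under linear changes of coordinates. Choose compactly supported $Z_i$ on $\R^d$ with $\varphi(Z_1,\dots,Z_a)\not\equiv0$. This function is not constant, so by translation invariance the subspace is nonzero. Hence it is all of $T^*_x\M$. The covectors depend multilinearly on the $(a+1)$-jets of the $Z_i$, so the claim gives iii).
\end{proof}

A {\it type} $\tau$ is a formal choice of the index $j_0$, of the brackets $X_k$ with lengths $w_1\le\dots\le w_d\le\ell$, and of the brackets of length at most $\ell$ which define the $g_k$. There are finitely many types. We write $w(\tau)$ for the lengths of the $X_k$. Let $O_\tau$ be the open set of jets on which $f_{j_0}$, $X_1\wedge\dots\wedge X_d$ and $dg_1\wedge\dots\wedge dg_d$ do not vanish.

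Call a function $g$ a {\it multiplier of degree $n$} if the operator $Y\mapsto gY$ is a linear combination of products of at most $n$ operators $\ad f_j$. Then $g\LL_k\subset\LL_{k+n}$, and degrees add under multiplication. If $X\in\LL_k$, then $Xg$ is a multiplier of degree $n+k$, because
\[
(Xg)Y=[X,gY]-g[X,Y].
\]
By Lemma \ref{lem_raz} each $g_k$ is a multiplier of degree $a\ell$.

Fix a type and put $q=\ell+a+1$. The fields $X_k$ and the differentials $dg_k$ depend on the jet of $f$ of order at most $q-1$. For $j\ne j_0$, $1\le k\le d$ and $\alpha\in\mathbb Z_{\ge0}^d$ define
\begin{equation}\label{eq_y}
Y_j=(\ad f_{j_0})^qf_j,\qquad y_{\alpha,j,k}=X_1^{\alpha_1}\cdots X_d^{\alpha_d}\,Y_j\,g_k .
\end{equation}
The function $y_{\alpha,j,k}$ is a multiplier of degree $w(\tau)\cdot\alpha+b$, where $b=a\ell+q+1$. We call this number its weight. In a chart, $y_{\alpha,j,k}$ is a polynomial in the jet of $f$ of order $q+|\alpha|$.

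\begin{prop}\label{prop_sub}
For $K\ge q$, the functions $y_{\alpha,j,k}$ with $|\alpha|\le K-q$ define a submersion on $O_\tau\subset J^K$.
\end{prop}

\begin{proof}
Keep the jet of $f_{j_0}$ fixed, and let $D_v$ denote differentiation along a constant vector $v$. Let $|\alpha|=l$. The derivatives of order $q+l$ of the fields other than $f_{j_0}$ enter $y_{\alpha,j,k}(0)$ only through the term
\begin{equation}\label{eq_top}
\Big\langle dg_k(0),\ D_{X_1(0)}^{\alpha_1}\cdots D_{X_d(0)}^{\alpha_d}\,D_{f_{j_0}(0)}^{\,q}f_j\,(0)\Big\rangle .
\end{equation}
Indeed, $dg_k$ and the $X_k$ are differentiated at most $l$ times, so they contribute only derivatives of order less than $q+l$.

On $O_\tau$ the operators $D_{X_1(0)}^{\alpha_1}\cdots D_{X_d(0)}^{\alpha_d}$ with $|\alpha|=l$ are linearly independent. They remain so after multiplication by the nonzero operator $D_{f_{j_0}(0)}^q$, since the ring of constant coefficient operators has no zero divisors. The covectors $dg_k(0)$ are independent as well. Hence \eqref{eq_top} are independent linear forms in the derivatives of order $q+l$. The Jacobian matrix with respect to the derivatives of orders $q,\dots,K$ is therefore block triangular with surjective diagonal blocks.
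\end{proof}

\section{Bracket generating property at every ensemble}\label{sec_all}

The brackets now contain all polynomials in a large set of independent functions of the jet. An ensemble of $m$ points has $dm$ parameters, so we must show that interpolation by these polynomials fails only in codimension greater than $dm$. We do this in two steps. Most of the variables are used to obtain half of the full rank. A bounded number of reserved variables then raise it to the full rank.

Let $L$ be $d$ times the number of types, and put $Q=2L(d+2)$. Fix a type with $w(\tau)=w$, and regard the $y_{\alpha,j,k}$ as independent variables. Let $h_w(n)$ be the number of their monomials of weight at most $n$, and put
\[
h_w^*(n)=h_w(n)/(n+1)^{2Q}.
\]
By Lemma \ref{lem_count}, $h^*_w$ obeys \eqref{eq_count} with $\Pi=\Pi(w)$. Each exponent in a monomial of weight at most $n$ is at most $n$. Hence at least $h_w^*(n)$ of these monomials avoid any given $2Q$ variables.

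Reserve $Q$ variables $v=(v_1,\dots,v_Q)$ of the lowest weights. Let $c_0$ bound their weights for all types. Let $z$ denote the other variables of weight at most $n$, and let $V_n$ be the space of polynomials in $z$ of weight at most $n$.

\begin{lem}\label{lem_codim}
Let $1\le m'\le h_w^*(n)$ and $m'\le m\le Lm'$. Fix arbitrary points $(v^i,z^i)$ for $m'<i\le m$. Let $\Sigma$ be the set of tuples $(v^i,z^i)_{i\le m'}$ for which there exists $\mu\in\R^m$ with $\mu_1\cdots\mu_{m'}\ne0$ and
\begin{equation}\label{eq_rel}
\sum_{i=1}^m\mu_i\,v^i_\nu\,P(z^i)=0\qquad\text{for all }P\in V_n,\ \ \nu=1,\dots,Q .
\end{equation}
Then $\Sigma$ is semialgebraic, of codimension greater than $dm$.
\end{lem}

\begin{proof}
The set $\Sigma$ is a projection of a semialgebraic set. Note that $Qm'/2\ge(d+2)m$. Let $\rho$ be the rank of the functionals $P\mapsto P(z^i)$, $i\le m'$, on $V_n$. We split $\Sigma$ into two parts.

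{\it The part where $\rho<m'/2$.} Choose a set $I$ of $\rho$ indices whose functionals form a basis of the span. There are finitely many choices of $I$. Fix $z^i$ for $i\in I$. The remaining $m'-\rho>m'/2$ points lie in the common zero set $A$ of the polynomials in $V_n$ which vanish at all $z^i$, $i\in I$. The restrictions of $V_n$ to $A$ form a space of dimension at most $\rho<h_w^*(n)$.

Suppose that $A$ has codimension at most $Q$. Then its projection to some coordinate subspace of codimension at most $Q$ has an interior point. The monomials of $V_n$ in the coordinates of this subspace are linearly independent on $A$. There are at least $h^*_w(n)$ of them, which is a contradiction.

Thus $A$ has codimension greater than $Q$. So this part of $\Sigma$ has codimension greater than $Qm'/2>dm$.

{\it The part where $\rho\ge m'/2$.} Fix the $z^i$ and $\mu$. Since $\mu_i\ne0$ for $i\le m'$, for each $\nu$ the relations \eqref{eq_rel} form an affine system of rank $\rho$ for the unknowns $(v_\nu^i)_{i\le m'}$. Different $\nu$ involve different unknowns. Hence the solutions have codimension at least $Q\rho\ge(d+2)m$. Letting $\mu\in\R^m$ vary lowers the codimension by at most $m$. So this part has codimension at least $(d+1)m$.
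\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_gen}]
Take a type $\tau$ and integers $n,m',m$ as in Lemma \ref{lem_codim}, and put $K=q+n+c_0$. Let $\mathcal B(\tau,n,m',m)\subset(J^K)^m$ consist of the tuples of jets such that
\begin{itemize}
\item the first $m'$ jets belong to $O_\tau$;
\item the values $(v^i,z^i)$ of the functions \eqref{eq_y} on the $m$ jets satisfy \eqref{eq_rel} for some $\mu$ with $\mu_1\cdots\mu_{m'}\ne0$.
\end{itemize}
This set is semialgebraic. When the last $m-m'$ jets are fixed, it is the preimage of $\Sigma$ under a submersion, by Proposition \ref{prop_sub}. Therefore its codimension is greater than $dm$.

Let $\mathcal G$ be the set of $f$ which satisfy the conclusion of Lemma \ref{lem_reg} and avoid all these countably many sets. By Lemma \ref{lem_trans} it is residual. We claim that for $f\in\mathcal G$ and every ensemble $\gamma$
\begin{equation}\label{eq_up}
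N_w(\gamma)\le h_w^*(n)\ \text{ for all $w$ present in $\gamma$}\quad\Longrightarrow\quad s(\gamma)\le n+c_0+\ell .
\end{equation}

Suppose that the hypothesis holds and the conclusion fails. Then there are covectors $\lambda_i\in T^*_{x^i}\M$, not all zero, with
\[
\sum_i\langle\lambda_i,X(x^i)\rangle=0\qquad\text{for all }X\in\LL_{n+c_0+\ell}.
\]
Discard the points with $\lambda_i=0$, and let $m$ be the number of the remaining points. By Lemma \ref{lem_reg} each of them can be given a label $(\tau,k)$ such that the jet of $f$ at $x^i$ belongs to $O_\tau$, $w(\tau)=w(x^i)$, and $\langle\lambda_i,X_k(x^i)\rangle\ne0$.

There are $L$ labels, so one of them is shared by $m'\ge m/L$ points. We number these points first. All of them have weights $w=w(\tau)$, so $m'\le N_w(\gamma)\le h_w^*(n)$.

For $P\in V_n$ the function $v_\nu P(z)$ is a multiplier of degree $n+c_0$. Hence $v_\nu P(z)X_k\in\LL_{n+c_0+\ell}$, and \eqref{eq_rel} holds with $\mu_i=\langle\lambda_i,X_k(x^i)\rangle$. Thus the jets of $f$ at these $m$ points form an element of $\mathcal B(\tau,n,m',m)$. This contradiction proves \eqref{eq_up}, and with it assertion i).

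Only finitely many $w$ occur, and both $H_w$ and $h_w^*$ obey \eqref{eq_count} with $\Pi=\Pi(w)$. So \eqref{eq_low} and \eqref{eq_up} give, for each $\eps>0$,
\[
(1-\eps/2)\,\kappa\,\Lambda(\gamma)-C\le s(\gamma)\le(1+\eps/2)\,\kappa\,\Lambda(\gamma)+C,
\]
where $C$ depends only on $r,d,\eps$. By \eqref{eq_Lambda}, $\Lambda(\gamma)\to\infty$ uniformly as $N\to\infty$, and ii) follows.
\end{proof}

\begin{rem}
In the learning problem of \cite{AS22} one prescribes only the outputs $p(x^i)$, where $p:\M\to\mathcal C$ is a submersion and $\dim\mathcal C\ge1$. Let $s_p(\gamma)$ be the least $n$ for which $dp$ maps $\LL_n$ onto $\bigoplus_iT_{p(x^i)}\mathcal C$. Then $s_p\le s$, and Proposition \ref{prop_rank} gives \eqref{eq_low} for $n=s_p(\gamma)$ as well. Hence both theorems hold for $s_p$. The dimension which matters is that of the state space, and not that of the outputs or of a submanifold which contains the data.
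\end{rem}

\section{Systems on Euclidean spaces, tori and the $2$-dimensional sphere}\label{sec_ex}

We return to the examples of \cite{AS22}. The system on $\R^d$ is generated by $\partial_k$ and $e^{-|x|^2/2}\partial_k$, $k=1,\dots,d$. The system on $\mathbb T^d$ is generated by the $\partial_k$ and by trigonometric polynomial fields of degree at most $2$. The two systems on the sphere $\mathbb S\subset\R^3$ are generated by three independent rotations and by other polynomial fields of degree at most $3$.

\begin{prop}\label{prop_ex}
Let $d\ge2$. For each of these systems $s(\gamma)\ge cN^{1/(d+1)}$ at every ensemble of $N$ points, with some $c>0$. Moreover, for each $N$ there is an ensemble with $s(\gamma)\ge(N-3)/4$.
\end{prop}

\begin{proof}
We use induction on $n$ to describe the components of the fields in $\LL_n$.

On $\R^d$ they have the form $\sum_{j=0}^np_j(x)e^{-j|x|^2/2}$ with $\deg p_j\le n-1$. These functions form a space of dimension $O(n^{d+1})$. On a circle centred at the origin they are trigonometric polynomials of degree at most $n-1$.

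On $\mathbb T^d$ the components are trigonometric polynomials of degree at most $2n$ in each variable. On $\mathbb S$ they are polynomials of degree at most $2n+1$. In both cases they form a space of dimension $O(n^d)$.

This gives the first assertion. For the second, place the points on a circle centred at the origin, on a coordinate circle, or on the equator, respectively. If $s(\gamma)\le n$, then one component (the vertical one, on the sphere) takes arbitrary values at the $N$ points. Along the circle it is a trigonometric polynomial of degree at most $2n+1$. Therefore $N\le4n+3$.
\end{proof}

The argument for the sphere gives a linear lower bound for any polynomial fields, in particular for the pair of \cite{JC1}. A perturbation removes the obstruction.

\begin{cor}
Each of these systems has arbitrarily small perturbations, in the space of fields bounded with all derivatives, which satisfy \eqref{eq_main} at all ensembles. Alternatively, one can adjoin two generic bounded fields. This preserves the Lie algebra approximating properties of \cite{AS22} and gives $s(\gamma)=O((\log N)^{1+1/d})$ at all ensembles.
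\end{cor}

\begin{proof}
Small perturbations still span the tangent spaces, so Corollary \ref{cor_span} applies to a dense set of them. Adjoining fields only enlarges the spaces $\LL_n$, so the second assertion follows from Theorem \ref{thm_gen} with $r=2$.
\end{proof}

The perturbation can be random. On $\mathbb T^d$, add to each component of each field an independent series
\[
\delta\sum_{k\in\mathbb Z^d}e^{-|k|^2}\big(\xi_k\cos k\cdot x+\xi_k'\sin k\cdot x\big),\qquad\delta>0,
\]
with independent standard Gaussian coefficients. The resulting entire system almost surely satisfies the conclusions of Theorem \ref{thm_gen}; see the end of the proof of Lemma \ref{lem_trans}.

Finally we show that the dependence on the ensemble in Theorem \ref{thm_gen} does occur.

\begin{cor}\label{cor_sphere}
For a generic pair of smooth vector fields on $\mathbb S$, as $N\to\infty$,
\[
\min_\gamma s(\gamma)\sim\kappa(2,2)(\log N)^{3/2},\qquad
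\max_\gamma s(\gamma)\sim\sqrt2\,\kappa(2,2)(\log N)^{3/2},
\]
where $\gamma$ runs over the ensembles of $N$ points.
\end{cor}

\begin{proof}
For a generic pair on a closed surface, the set $\{f_1\wedge f_2=0\}$ is a smooth curve. The weights on it are $(1,2)$, except at finitely many points where they are $(1,3)$ \cite{ABS}. Off the curve they are $(1,1)$. On $\mathbb S$ the curve is nonempty, since the sphere is not parallelizable. Hence the minimum of $\Lambda$ is asymptotic to $(\log N)^{3/2}$ and its maximum to $\sqrt2(\log N)^{3/2}$.
\end{proof}

\section{Appendix: proofs of technical lemmas}

\subsection{Proof of Lemma \ref{lem_count}}

Let $\omega_\nu$ be the weights and put $B=(r-1)d\,\zeta(d+1)/\Pi$. For $\sigma>0$ give a monomial of weight $W$ the probability $e^{-\sigma W}/G$, where $G=\prod_\nu(1-e^{-\sigma\omega_\nu})^{-1}$. The exponents are then independent geometric random variables. So $\log G$, $\sigma\,\mathbb EW$ and $\sigma^2\operatorname{Var}W$ are the sums $\sum_\nu\psi(\sigma\omega_\nu)$ for the decreasing functions
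\[
\psi(t)=-\log(1-e^{-t}),\qquad\frac t{e^t-1},\qquad\frac{t^2e^t}{(e^t-1)^2},
\]
respectively. Summation by parts gives, as $\sigma\to0$,
\[
\sum_\nu\psi(\sigma\omega_\nu)\sim\frac{(r-1)d}{(d-1)!\,\Pi}\,\sigma^{-d}\int_0^\infty\psi(t)\,t^{d-1}dt .
\]
Thus $\log G\sim B\sigma^{-d}$, $\mathbb EW\sim dB\sigma^{-d-1}$ and $\operatorname{Var}W=O(\sigma^{-d-2})$.

Fix a small $\eps>0$ and define $\sigma$ by $dB\sigma^{-d-1}=(1-\eps)n$. By Chebyshev's inequality, for large $n$ we have $(1-2\eps)n\le W\le n$ with probability at least $1/2$. Therefore
\[
\tfrac12\,G\,e^{(1-2\eps)\sigma n}\le h(n)\le G\,e^{\sigma n}.
\]
Letting $n\to\infty$ and then $\eps\to0$, we get $\log h(n)\sim(1+1/d)(dB)^{1/(d+1)}n^{d/(d+1)}$. This is \eqref{eq_count}.

\subsection{Proof of Lemma \ref{lem_raz}}

Put $m=d^2+2d$. Let $\mathfrak g=\mathfrak{su}(d+1)$, with the scalar product $\langle U,V\rangle=-\operatorname{tr}(\ad U\ad V)$ and an orthonormal basis $e_1,\dots,e_m$. To evaluate a noncommutative polynomial on a Lie algebra means to substitute the operators $\ad$ for its letters.

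{\it Step 1: one alternating group of letters.} Since $\mathfrak g$ has trivial centre, there is a basis of $\mathfrak g^*$ of the form $\theta_j(X)=\langle U_j,[X,V_j]\rangle$, $j=1,\dots,m$. Define $A_j\in\operatorname{End}\mathfrak g$ by $A_jY=\langle U_{j+1},Y\rangle V_j$. Then
\[
\Big\langle U_1,\sum_{\sigma\in S_m}\sgn\sigma\ \ad X_{\sigma(1)}\,A_1\,\ad X_{\sigma(2)}\cdots A_{m-1}\,\ad X_{\sigma(m)}\,V_m\Big\rangle=\det\big(\theta_j(X_i)\big).
\]
The adjoint representation is absolutely irreducible. By Burnside's theorem each $A_j$ is a linear combination of products of operators $\ad Z$. Hence there is a multilinear polynomial $P(X_1,\dots,X_m;Z_1,\dots,Z_l)$, alternating in the $X_i$, which does not vanish on $\mathfrak g$.

Let $P^*$ be obtained by reversing all the words of $P$. The operators $\ad$ are skew, so the value of $P^*$ is, up to a fixed sign, the transpose of that of $P$. Put
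\[
G(X,X';Z;Z')=P(X;Z)\,P^*(X';Z').
\]

{\it Step 2: all letters in alternating groups.} Consider a multilinear polynomial $R$ which is alternating in $X_1,\dots,X_m$. For new letters $U,V$ define
\[
T_{U,V}R=\sum_{i=1}^mR(X_1,\dots,[U,[V,X_i]],\dots,X_m,\dots).
\]
This polynomial is again multilinear and alternating in the $X_i$. Since $m=\dim\mathfrak g$, its value on $\mathfrak g$ is $\operatorname{tr}(\ad U\ad V)\,R=-\langle U,V\rangle R$.

Take new groups $U^1,\dots,U^l,V^1,\dots,V^l$ of $m$ letters each. Let $F$ be the alternation, in each of these groups, of
\[
\Big(\prod_{j=1}^l\prod_{i=2}^mT_{U_i^j,V_i^j}\Big)\,G(X,X';U_1^1,\dots,U_1^l;V_1^1,\dots,V_1^l).
\]
The letters of $F$ split into $2l+2$ groups of size $m$, and $F$ is alternating in each group.

Substitute $e=(e_1,\dots,e_m)$ for every group. By orthonormality, a term survives only if $U^j$ and $V^j$ are permuted in the same way for each $j$. The value is therefore a nonzero multiple of
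\[
\sum_{i_1,\dots,i_l}P(e;e_{i_1},\dots,e_{i_l})\,P(e;e_{i_1},\dots,e_{i_l})^{\top}\ne0 .
\]
By multilinearity $F$ does not vanish on $\mathfrak{sl}_{d+1}(\mathbb C)$, and hence does not vanish on $\mathfrak{sl}_{d+1}(\R)$. The latter is the Lie algebra of projective vector fields on $\R^d$. So $F$ does not vanish on the vector fields on $\R^d$.

{\it Step 3: the operator has order zero.} Let $Z$ stand for vector fields substituted for all the letters of $F$. We compute $(F(\ad Z)Y)(0)$. It suffices to take monomial fields, with $\deg x^\alpha\partial_k=|\alpha|-1$. The value is zero unless the sum of all the degrees is $-1$ and the fields within each group are distinct.

There are $d$ monomial fields of degree $-1$ and $d^2$ of degree $0$. So each group contains at least $d$ fields of positive degree, and its total degree is nonnegative. This forces $\deg Y=-1$. By translation invariance,
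\[
F(\ad Z)Y=E(Z)Y
\]
for a matrix function $E(Z)$, which is not identically zero.

{\it Step 4: the operator can be made scalar.} The matrices $E(Z)(0)$ span a nonzero subspace $S$ which is invariant under conjugation by $GL_d(\R)$. If $S$ consists of scalar matrices, take $\Psi=F$.

Otherwise $d\ge2$ and $S\supset\mathfrak{sl}_d(\R)$, so $S$ and $S\cdot S$ together span all matrices. By the theorem of Formanek and Razmyslov \cite{For,Raz}, there is a multilinear polynomial whose values on $d\times d$ matrices are scalar and not all zero. By multilinearity it is nonzero on some matrices each of which has the form $E(Z)(0)$ or $E(Z)(0)E(Z')(0)$. Substitute for its letters the corresponding copies of $F$ or of $F\cdot F$, written in disjoint sets of letters. The result is the required $\Psi$. The identity is local, so it holds on every $d$-dimensional manifold.

\subsection{Proof of Lemma \ref{lem_trans}}

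The set $\mathcal B$ is a countable union of compact sets $\mathcal B'$, each contained in a submanifold of codimension greater than $dm$. The ensembles in a given product of $m$ charts form a countable union of compact sets $\Gamma$. Fix $\mathcal B'$ and $\Gamma$. The set $\mathcal Z$ of those $f$ for which $j^Kf(\gamma)\in\mathcal B'$ at some $\gamma\in\Gamma$ is closed in $\mathcal F$. It suffices to show that it has no interior.

By Assumption \ref{asmp} and compactness, there are $\phi_1,\dots,\phi_l\in\mathcal F$ whose jets span $(J^K)^m$ at every $\gamma$ in a neighbourhood of $\Gamma$. For any smooth $f$ the map
\[
(c,\gamma)\mapsto j^K\Big(f+\sum_{\nu=1}^lc_\nu\phi_\nu\Big)(\gamma)
\]
is a submersion there. The preimage of the submanifold containing $\mathcal B'$ has dimension less than $l$, so its projection to the space of $c\in\R^l$ has measure zero. Thus $f+\sum c_\nu\phi_\nu\notin\mathcal Z$ for almost all $c$, which proves the lemma.

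For the random series of Section \ref{sec_ex} the $\phi_\nu$ can be chosen among its terms, because trigonometric polynomials interpolate all jets at finitely many points. Conditioning on the other coefficients shows that $\mathcal Z$ has probability zero. The proof of Theorem \ref{thm_gen} excludes only countably many such sets.

\end{document}
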